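# Uniform learners from the absence of pseudorandom functions: a direct proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution of Boolean functions is pseudorandom if no small oracle circuit can tell it from a random function. A circuit class is uniformly learnable if one algorithm approximates its members from membership queries at every input length. Binnendyk proved that a class is uniformly learnable if distinguishers against all of its distributions can be constructed from samples. That proof uses a uniform minmax theorem, a uniform hardcore theorem and a black-box generator whose analysis needs two list-decoding algorithms. We give a self-contained proof that uses none of these results. Its main steps are a hybrid argument and a second-moment calculation, and the learner's hypothesis is a single threshold vote over runs of one distinguisher.

## 1 Introduction

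A learner for a circuit class can be used to break any candidate pseudorandom function (PRF) in that class. Oliveira and Santhanam [2] proved a converse in which the learner is non-uniform. Binnendyk [1, Theorem 9] obtained a uniform learner, assuming an algorithm $W$ that builds a distinguisher from samples of any candidate PRF. Our goal is a short proof of this theorem from first principles.

Two observations make this possible. The first is that no game has to be solved. The learner needs a distinguisher for just one distribution, which is built from the target $f$ and can be sampled with queries to $f$. So the learner can run $W$ on that distribution directly.

This observation alone would leave most of the work inside the black-box generator of Carmosino, Impagliazzo, Kabanets and Kolokolova [3]. The second observation replaces the hardest part of that generator's analysis. Suppose a test has a small advantage in recognizing $f(x_1)+\dots+f(x_r) \bmod p$, and reveal the $x_j$ one at a time. The second moment of the conditional advantage is bounded, so at some step $j$ it grows by only a small factor. At that step the advantage is nearly the same for almost all values of $x_j$, and a vote over random choices of the later inputs recovers $f(x_j)$.

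Besides elementary algebra and conditional expectations, the proof uses only the inequalities of Markov and Hoeffding.

### 1.1 Organization of the paper

Section 2 fixes the definitions. Section 3 reviews the earlier proofs, credits the ideas we reuse and explains the parameters of the theorem. Section 4 contains the second-moment argument. Section 5 constructs the distribution given to $W$ and proves the main theorem.

## 2 Basics: definitions and notation

Throughout, $p$ is a fixed prime, $[r]=\{1,\dots,r\}$, and $\log$ has base 2. Random choices are uniform and independent unless stated otherwise. Algorithms may sample from any finite range; simulating this with coin flips adds only a negligible failure probability. Parameters that depend on the input length are rational and computable in polynomial time.

### 2.1 Circuit classes

**Circuit class:** $C_n[s]$ is the set of $n$-input Boolean functions with $C$-circuits of size at most $s$.

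**Typical class:** As in [1], $C$ is a typical class containing $AC^0[p]$, such as $AC^0[p]$, $ACC^0$, $TC^0$, formulas or general circuits. We use one closure property. Compose an $AC^0[p]$ circuit, a layer of $C$-circuits and another $AC^0[p]$ circuit. The result has a $C$-circuit of size polynomial in the total size.

For constant-depth classes this adds a constant to the depth, and assumptions about $C$ are made for every constant depth. Implicit constants may depend on $p$ and $C$.

### 2.2 Distinguishers

**Advantage:** Let $F_\ell$ be the uniform distribution on $\ell$-input Boolean functions. The advantage of a randomized oracle circuit $B$ against a distribution $D$ is
$$\Big|\Pr_{g\sim D}[B^g=1]-\Pr_{g\sim F_\ell}[B^g=1]\Big|.$$

**Finder:** A $(t,\varepsilon,t_W,\sigma)$-finder for $C_\ell[S]$ is a randomized algorithm $W$ with the following property. For every distribution $D$ on $C_\ell[S]$, given $1^\ell$ and independent samples from $D$, it runs in time $t_W$. With probability at least $\sigma$, it outputs an oracle circuit of size at most $t$ with advantage at least $\varepsilon$ against $D$.

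Samples are given as oracles. This includes the truth-table samples of [1], at a cost of $2^\ell$ queries each. A finder is *uniform* if one algorithm works for all large $\ell$. Its existence is the constructive form of the assumption that the class contains no PRFs.

### 2.3 Learning

**Error:** The error of a circuit $h$ on a target $f$ is $\Pr_x[h(x)\ne f(x)]$, for uniform $x$.

**Learner:** A $(\gamma,\delta)$-learner for $C_n[s]$ makes membership queries to any $f\in C_n[s]$. With probability at least $1-\delta$, it outputs a Boolean circuit with error less than $\gamma$. The circuit need not belong to $C$.

## 3 Nonexistence of PRFs implies learnability: earlier proofs

### 3.1 Earlier work

The generator of [3] amplifies the hardness of $f$ and applies the Nisan–Wigderson construction [5]. To recover $f$, it uses a hybrid argument, Goldreich–Levin decoding [6] (over $\mathbb F_p$ when $p$ is odd) and direct product decoding [7]. Oliveira and Santhanam [2] obtain a distinguisher for this generator from a small-support minmax theorem. Binnendyk [1] obtains it from the uniform hardcore theorem of Vadhan and Zheng [4], which rests on their uniform minmax theorem. Pich [8] gives alternative proofs of related non-uniform results and refers to [3] for error reduction. See [9] for a recent survey.

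Section 5 uses known devices, all proved here:

- The polynomial design and its hybrid argument are from [5].
- Their use for learning inside $AC^0[p]$ is from [3], as is the idea of converting residues to bits by rejection.
- Hashing the input of a function to a smaller domain is usually credited to Levin [10].

Section 4 proves a form of Yao's XOR lemma. Isolating one coordinate and averaging over others is Levin's idea [10, 11], and Boneh and Lipton [12] applied the XOR lemma to learning. Viola [13] recently gave short proofs for circuits when $p=2$. Shimizu and Yasunaga [14] prove a version for sums over $\mathbb F_p$ through a pseudoentropy characterization. Our contribution to this step is the second-moment proof. It is uniform, treats all primes at once, and needs no recursion or reweighting.

### 3.2 The statement to be proved

Theorem 9 of [1] takes $\ell=\ell(n)$ with $n=\mathrm{poly}(\ell)$. From a finder, it derives learners for $C_n[n^k]$ with error $\gamma$, time $\mathrm{poly}(n,1/\gamma,2^\ell)$ and hypothesis size $t\cdot\mathrm{poly}(n)$. We make explicit three conventions on which its proof depends.

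1. **The finder covers the generator's functions.** These have size $\mathrm{poly}(n^k,1/\gamma)$. Thus finders are assumed for every polynomial size, as announced at the start of Section 5 of [1], and $1/\gamma$ is polynomially bounded. Our Theorem 5 handles every $\gamma$, given a finder for the corresponding size.

2. **The finder's resources fit the time bound.** That is, $t$, $t_W$, $1/\varepsilon$ and $1/\sigma$ are $2^{O(\ell)}$.

3. **The letter $t$ has two uses.** In [1] it denotes both the size of the distinguisher and the running time of a predictor that reads a $2^\ell$-bit truth table. In the second sense $t\ge 2^\ell$, and we obtain size $t\cdot\mathrm{poly}(n)$ with no further condition. In the first sense, the argument of [1] gives size $\mathrm{poly}(n,t,1/\varepsilon,2^\ell)$. We improve this to $\mathrm{poly}(n,t/\varepsilon)$ in general, and to $t\cdot\mathrm{poly}(n)$ in the three regimes listed in Theorem 6.

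## 4 Hardness amplification by second moments

### 4.1 Set up

Fix $f:\{0,1\}^n\to\{0,1\}$ and $0<\gamma,\eta\le1$. Put
$$\beta=\frac{\gamma}{24p^3},\qquad r=\Big\lceil\frac1\beta\Big\rceil\Big\lceil\log\frac p{\eta^2}\Big\rceil,\qquad M=\Big\lceil\frac p{\beta\eta^2}\Big\rceil .$$
For $X=(x_1,\dots,x_r)\in(\{0,1\}^n)^r$, let $f^{+r}(X)=\sum_j f(x_j)\in\mathbb F_p$.

**Test for sums:** An $\eta$-test is a random circuit $T:(\{0,1\}^n)^r\times\mathbb F_p\to\{0,1\}$ such that
$$\Big|\Pr_{T,X}[T(X,f^{+r}(X))=1]-\Pr_{T,X,b}[T(X,b)=1]\Big|\ge\eta .$$
Its centered version is $\overline T(X,b)=T(X,b)-\frac1p\sum_{b'\in\mathbb F_p}T(X,b')$.

**Voting procedure:**

1. Choose $j\in[r]$ at random.
2. Choose $x_1,\dots,x_{j-1}$. For each $i\in[M]$, choose a fresh copy $T_i$ of $T$ and fresh strings $x^i_{j+1},\dots,x^i_r$. Write
$$X_i(x)=(x_1,\dots,x_{j-1},x,x^i_{j+1},\dots,x^i_r).$$
Using queries, compute the sum $\phi_i\in\mathbb F_p$ of $f$ over the $r-1$ fixed strings in $X_i$.
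3. Choose at random $a\in\mathbb F_p$ and a multiple $\theta$ of $1/(pM)$ in $[-1,1]$. Output the circuit $h$ with $h(x)=1$ exactly when
$$Y(x):=\frac1M\sum_{i=1}^M\overline T_i\big(X_i(x),\phi_i+a\big)<\theta .$$

### 4.2 A test for sums implies an accurate hypothesis

**Theorem 1 - Voting:** If $T$ is an $\eta$-test, then $h$ has error at most $\gamma/2$ with probability at least
$$\pi=\frac{\eta^2}{3p^2r(2pM+1)} .$$

**Proof:** We identify a good outcome for each of the three steps.

*Step 1.* For random $T$ and $X$, consider the vector
$$Z=\big(\overline T(X,f^{+r}(X)+b)\big)_{b\in\mathbb F_p}\in[-1,1]^p .$$
Its coordinates sum to zero, its Euclidean norm satisfies $\|Z\|^2\le p$, and its coordinate $b=0$ has mean at least $\eta$ in absolute value. Let
$$Z_j=\mathbb E[Z\mid x_1,\dots,x_j],\qquad e_j=\mathbb E\|Z_j\|^2 .$$
Since $Z_j-Z_{j-1}$ has mean zero given $x_1,\dots,x_{j-1}$, we have $\mathbb E\|Z_j-Z_{j-1}\|^2=e_j-e_{j-1}$. Hence
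$$\eta^2\le e_0\le e_1\le\dots\le e_r\le p .$$
The choice of $r$ gives $(1+\beta)^r\ge p/\eta^2$, so some $j$ satisfies $e_j\le(1+\beta)e_{j-1}$. Suppose Step 1 picks this $j$, which happens with probability $1/r$.

*Step 2.* Define
$$\widehat Z(x)=\frac1M\sum_{i=1}^M\big(\overline T_i(X_i(x),\phi_i+f(x)+b)\big)_{b\in\mathbb F_p}.$$
Given $x_1,\dots,x_{j-1}$ and $x_j=x$, this is an average of $M$ independent vectors, each with mean $Z_j$ and squared norm at most $p$. So, for uniform $x$,
$$\mathbb E\|\widehat Z(x)-Z_{j-1}\|^2=\mathbb E\|\widehat Z(x)-Z_j\|^2+(e_j-e_{j-1})\le\frac pM+\beta e_{j-1}\le2\beta e_{j-1}.$$

Write $\mu=Z_{j-1}$ and $\Delta=\mathbb E_x\|\widehat Z(x)-\mu\|^2$. Both are determined by the choices in Step 2. The random variable $3\beta\|\mu\|^2-\Delta$ never exceeds $3\beta p$, and its mean is at least $\beta e_{j-1}\ge\beta\eta^2$. Therefore, with probability at least $\eta^2/(3p)$,
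$$\Delta<3\beta\|\mu\|^2. \tag{1}$$
Fix choices satisfying (1). In particular, $\mu\neq0$.

*Step 3.* The coordinates of $\mu$ sum to zero, so the largest exceeds the smallest by at least $\|\mu\|/\sqrt p$. We can pass from the index of the smallest to that of the largest by adding 1 fewer than $p$ times. So some $a$ satisfies
$$\mu_a-\mu_{a-1}\ge\|\mu\|/p^{3/2}.$$
Let $\theta$ be the midpoint of $\mu_{a-1}$ and $\mu_a$, rounded up to a multiple of $1/(pM)$. Rounding does not change $h$, because $Y(x)$ is itself such a multiple. Step 3 picks this pair $(a,\theta)$ with probability $1/(p(2pM+1))$.

Now $Y(x)$ is coordinate $a-f(x)$ of $\widehat Z(x)$. It estimates $\mu_a$ when $f(x)=0$ and $\mu_{a-1}$ when $f(x)=1$. If $h(x)\ne f(x)$, the estimate is off by at least half the gap, so
$$\|\widehat Z(x)-\mu\|^2\ge\frac{\|\mu\|^2}{4p^3}.$$
By (1) and Markov's inequality, this holds for at most a $12p^3\beta=\gamma/2$ fraction of $x$. The product of the three probabilities is $\pi$. ∎

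## 5 Nonexistence of PRFs implies uniform learnability

### 5.1 Set up of the distribution

Fix a target $f\in C_n[s]$, integers $\ell,t\ge1$, and $\varepsilon,\gamma\in(0,1]$. We use the following parameters.

- $Q=\lceil t/\varepsilon\rceil$ and $m=p\lceil\log 4Q\rceil$.
- $N=p^d$ is the least power of $p$ with $N\ge4(Qm)^2$.
- $\eta=1/N^2$, and $r,M,\pi$ are as in Section 4.
- $V$ is the space of the $N$ univariate polynomials over $\mathbb F_p$ of degree less than $d$.
- $K$ is the smallest field of characteristic $p$ with at least $nr$ elements, and $\alpha_1,\dots,\alpha_{nr}\in K$ are distinct.

Thus $m$ and $r$ are $O(\gamma^{-1}\log 4Q)$, while $N$, $M$ and $1/\pi$ are $\mathrm{poly}(Q,1/\gamma)$. The field $K$ can be constructed by exhaustive search in time $\mathrm{poly}(nr)$.

**From tables to digits:** Given tables $R=(R_1,\dots,R_{nr})$ with $R_i:K\to\{0,1\}$, define, for $v\in V$,
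$$X_R(v)=\big(R_i(v(\alpha_i))\big)_{i\in[nr]},\qquad y_R(v)=f^{+r}(X_R(v)).$$

**From digits to a function:** Let $L=(L_1,\dots,L_m)$ be affine maps $\mathbb F_p^\ell\to V$, and let $y:V\to\mathbb F_p$. For $u\in\{0,1\}^\ell$, let $g_{L,y}(u)$ be the first of
$$y(L_1(u)),\dots,y(L_m(u))$$
that lies in $\{0,1\}$, or $0$ if there is none.

**The distribution $D_f$:** Choose $R$ and $L$ at random and output $g_{L,y_R}$. With queries to $f$, we can draw a sample and evaluate it at any point in time $\mathrm{poly}(n,\ell,Q,1/\gamma)$.

### 5.2 A small target implies small samples

**Theorem 2 - Complexity of $D_f$:** For a constant $c_0$ depending only on $p$ and $C$, the distribution $D_f$ is supported on $C_\ell[S]$, where
$$S=\big(ns\ell\gamma^{-1}\log4Q\big)^{c_0}.$$

**Proof:** Fix $R$ and $L$. The map $u\mapsto L_j(u)(\alpha_i)\in K$ is affine over $\mathbb F_p$. So the condition that it takes a given value is an AND of $\log_p|K|$ equations modulo $p$. Bit $i$ of $X_R(L_j(u))$ is an OR of at most $|K|\le pnr$ such conditions.

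Feed these bits to $mr$ parallel copies of $f$. Gates modulo $p$ then test whether each of the $m$ sums equals 0 and whether it equals 1. A DNF with $m$ terms selects the output. The total size is $\mathrm{poly}(n,s,\ell,m,r)$, and the closure property applies. ∎

### 5.3 A distinguisher implies a test for sums

**Theorem 3 - Random digits simulate a random function:** For uniform $L$ and uniform $y:V\to\mathbb F_p$, every oracle circuit $B$ of size at most $t$ has advantage at most $\varepsilon/2$ against $g_{L,y}$.

**Proof:** Consider an ideal experiment in which each new query $u$ receives $m$ fresh random digits, labeled $(1,u),\dots,(m,u)$. The answer is the first digit in $\{0,1\}$, or 0 if there is none. Repeated queries get their earlier answers.

This experiment can be coupled with a random function so that they agree unless some query has no digit in $\{0,1\}$. There are at most $t$ queries, so that event has probability at most
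$$t(1-2/p)^m\le t/(4Q)\le\varepsilon/4 .$$

Next choose $L$ independently of the ideal experiment. Two distinct labels $(j,u)$ and $(j',u')$ satisfy $L_j(u)=L_{j'}(u')$ with probability $1/N$. So some pair collides with probability at most $(tm)^2/N\le\varepsilon/4$. If each entry of $y$ is drawn when first needed, the run of $B$ on $g_{L,y}$ coincides with the ideal experiment until the first collision. Adding the two bounds proves the claim. ∎

**Theorem 4 - Distinguisher implies test:** Given an oracle circuit $B$ of size at most $t$ and queries to $f$, we can sample a circuit $T$ in time $\mathrm{poly}(n,\ell,Q,1/\gamma)$. If $B$ has advantage at least $\varepsilon$ against $D_f$, then $T$ is an $\eta$-test.

**Proof:** List $V$ as $v_1,\dots,v_N$. Choose at random $q\in[N]$, tables $R$, maps $L$, digits $b_{q+1},\dots,b_N$ and the coins of $B$. Fix all of them in $T$.

On input $(X,b)$, let $R'$ be $R$ with the entry $R_i(v_q(\alpha_i))$ overwritten by bit $i$ of $X$, for every $i\in[nr]$. The circuit $T$ outputs $B^{g_{L,y}}$, where
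$$\big(y(v_1),\dots,y(v_N)\big)=\big(y_{R'}(v_1),\dots,y_{R'}(v_{q-1}),\,b,\,b_{q+1},\dots,b_N\big).$$

We first bound the cost. A polynomial $v\ne v_q$ agrees with $v_q$ at fewer than $d$ of the points $\alpha_i$. So $y_{R'}(v)$ depends on fewer than $d$ bits of $X$, in known positions. We store it as a table with at most $2^d\le N$ entries, each found with $r$ queries to $f$. Each oracle gate of $B$ is replaced by a circuit that evaluates $L$ and looks up the required digits of $y$. This builds $T$, with no oracle gates, in the stated time.

It remains to bound the advantage. Let $P_q$ be the probability that $B$ accepts $g_{L,y}$ when the first $q$ digits of $y$ come from $y_R$ and the rest are uniform. The assumption on $B$ and Theorem 3 give $|P_N-P_0|\ge\varepsilon/2$.

For uniform $X$, the tables $R'$ are uniform and $X_{R'}(v_q)=X$. So, given $q$, the circuit $T$ accepts $(X,f^{+r}(X))$ with probability $P_q$. It accepts $(X,b)$, for uniform $b$, with probability $P_{q-1}$. Averaging over $q$, the difference has absolute value
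$$\frac{|P_N-P_0|}N\ge\frac\varepsilon{2N}\ge\frac1{N^2}=\eta. \qquad ∎$$

### 5.4 Proof of uniform learners

**Theorem 5 - Finder implies learner:** Let $S$ be as in Theorem 2, and let $W$ be a $(t,\varepsilon,t_W,\sigma)$-finder for $C_\ell[S]$. One algorithm, given $W$ and the numerical parameters, is a $(\gamma,\delta)$-learner for $C_n[s]$. Its running time is
$$\mathrm{poly}\big(n,\ell,t/\varepsilon,t_W,1/\sigma,1/\gamma,\log(2/\delta)\big).$$
Its hypotheses have size at most $(2n\ell t/(\varepsilon\gamma))^c$, where $c$ depends only on $p$.

**Proof:** The learner performs $J=\lceil\ln(2/\delta)/(\sigma\pi)\rceil$ independent rounds of two steps.

1. Run $W$ on samples from $D_f$ to obtain $B$. If the output is not an oracle circuit of size at most $t$, use a constant circuit.
2. Run the voting procedure, drawing the circuits $T_i$ by Theorem 4.

It then compares the $J$ hypotheses with $f$ on $O(\gamma^{-2}\log(4J/\delta))$ fresh random inputs and returns one with the fewest mistakes.

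By Theorem 2, the guarantee of $W$ applies to $D_f$. By Theorems 4 and 1, each round produces a hypothesis of error at most $\gamma/2$ with probability at least $\sigma\pi$. So some round does, except with probability $\delta/2$. By Hoeffding's inequality, all $J$ empirical errors are within $\gamma/5$ of the true errors, except with probability $\delta/2$. When both events occur, the returned hypothesis has error at most $\gamma/2+2\gamma/5<\gamma$.

A hypothesis consists of $pM$ evaluations of circuits from Theorem 4, followed by an integer sum and a comparison. The time and size bounds now follow from Section 5.1. ∎

**Theorem 6 - No PRF implies uniform learners ([1, Theorem 9]):** Assume that for every $k$ there is a uniform finder for $C_\ell[\ell^k]$ whose parameters $t$, $t_W$, $1/\varepsilon$ and $1/\sigma$ are $2^{O(\ell)}$. Let $\ell=\ell(n)$ satisfy $\ell\le n\le\mathrm{poly}(\ell)$, and let $\gamma\ge1/\mathrm{poly}(n)$.

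Then for every $k$, the class $C_n[n^k]$ has a uniform $(\gamma,1/n)$-learner for all large $n$. It runs in time $\mathrm{poly}(n,1/\gamma,2^\ell)$ and outputs circuits of size at most $2^\ell\cdot\mathrm{poly}(n)$. The size can also be bounded by $t(\ell)\cdot\mathrm{poly}(n)$ in each of these cases:

1. $t(\ell)\ge2^{\ell^\alpha}$ for some constant $\alpha>0$.
2. For each $k$, the ratio $t/\varepsilon$ is polynomially bounded.
3. One pair $(t,\varepsilon)$ serves for all $k$, with $1/\varepsilon\le\mathrm{poly}(t)$ and $\log t(\ell)/\log\ell$ nondecreasing.

(If $\ell>n$, the time bound already allows the learner to read and output the whole truth table.)

**Proof:** Fix a rational constant $0<\rho\le1/2$ and put $\lambda=\lceil\ell^\rho\rceil$. Then $n$, $s=n^k$ and $1/\gamma$ are polynomially bounded in $\lambda$. So there is a constant $k'$ such that, for large $n$,
$$\big(ns\lambda\gamma^{-1}\cdot\lambda^2\big)^{c_0}\le\lambda^{k'} .$$

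Take the finder for exponent $k'$ and use it at input length $\lambda$. Its parameters satisfy $\log4Q=O(\lambda)$, which is at most $\lambda^2$ for large $n$. Hence $S\le\lambda^{k'}$, and Theorem 5 applies with $\lambda$ in place of $\ell$ and $\delta=1/n$.

The resulting learner is uniform and runs in time $\mathrm{poly}(n,1/\gamma,2^\lambda)$. Its hypotheses have size
$$\mathrm{poly}(n)\cdot\big(t(\lambda)/\varepsilon(\lambda)\big)^c\le\mathrm{poly}(n)\cdot2^{O(\ell^\rho)}.$$
This proves the general bounds.

In case 1, choose $\rho<\alpha$. In case 2, the left side is already $\mathrm{poly}(n)$. In case 3, we have $(t/\varepsilon)^c\le t^{c'}$ at large lengths, for a constant $c'$ independent of $\rho$. Monotonicity gives
$$t(\lambda)\le t(\ell)^{\log\lambda/\log\ell}\le t(\ell)^{2\rho}$$
for large $n$, so it suffices to choose $\rho\le1/(2c')$. ∎
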